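\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Herding and Global Stability in Queues with Delayed Information: A Dichotomy for Linear Delay Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay announcements for queues with stale information are usually designed by linearizing about the balanced state. We show that this can overestimate the safe load exponentially. We study $N$ identical infinite-server fluid queues with multinomial logit choice, and we allow any linear time-invariant announcement that reports a constant queue correctly and whose response to arrivals is a finite measure. Suppose the age of the information is bounded but may vary with time. If the response is nonnegative, the queues balance for all ages and initial conditions exactly when a normalized load is at most $N$. If the response has negative mass $b>0$, the threshold falls to $(\log N+\log\log N+1+o(1))/b$, although local stability persists up to loads of order $N$. Above this threshold, one queue can attract nearly all arrivals for half of the time. For the velocity announcement of Novitzky, Pender, Rand and Wesson, such herding occurs at every constant delay. For large $N$ and loads at most $\kappa_0N$ with $\kappa_0<1$, we locate its onset up to an additive constant in the normalized velocity weight. Finally, we address their question of how many derivatives stabilize a known delay. Derivatives beyond the first never do. The number of past readings needed for linear stability has logarithmic order, and a number of readings that depends only on the load per queue gives global convergence.
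\end{abstract}

\section{Introduction}

A customer who chooses a queue from posted information often reaches it some time later. In the meantime, other customers have acted on the same information, and the queue that looked best may have become the worst. The manager cannot remove this lag, but can decide what to post. It is tempting to post a forecast that uses the trend of each queue. This paper asks which announcements keep a large system balanced.

Mitzenmacher \cite{Mitz} showed that old information can make customers move as a herd. Pender, Rand and Wesson \cite{PRW} modeled the lag by delay differential equations with logit choice and found the delay at which the balanced state loses stability. Later work treats unequal queues \cite{DPR}, other choice functions \cite{DP}, and delays made of exponential phases \cite{Abe}. In a related traffic model, Krall et al.\ \cite{Krall} find by linearization and simulation that averaging the information can prevent congestion.

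Our starting point is the paper of Novitzky, Pender, Rand and Wesson \cite{NPRW}, who announce the queue length plus $\delta$ times its velocity. Consider $N$ queues with total arrival rate $\lambda$, service rate $\mu$ and logit coefficient $\theta$. They prove that if $\lambda\theta\le N\mu$ and $\delta<N/(\lambda\theta)$, then the equilibrium is locally stable for every delay. If $\lambda\theta>N\mu$, they find the weight that postpones the Hopf bifurcation the longest. Their nonlinear analysis concerns two queues near the bifurcation. They end by asking how many higher derivatives are needed to stabilize a given delay.

With many queues there is a second mechanism of instability, which linearization does not detect. If an arrival can make its queue look \emph{shorter} at a later time, then one surge of arrivals can cause the next. For example, take $N=50$, $\mu=1$, $\lambda\theta=14$ and $\delta=2$. The equilibrium is locally stable for every delay, with $2\%$ of the customers in each queue. We will see that, for every constant delay, an open set of initial conditions leads to oscillations in which one queue holds more than $42\%$ of the customers on average.

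General global results for logit feedback often use the Lipschitz constant of the choice function \cite{GP,Wang}. Here that argument certifies only loads $\lambda\theta/\mu$ below a constant independent of $N$. The closest sharp results come from statistical physics. Bencs, de Boer, Buys and Regts \cite{BBBR} use invariant polytopes to analyze a limit of the antiferromagnetic Potts recursion, which is our choice map at load $N$. Our convergence result for nonnegative responses is a continuous-time counterpart of theirs. We prove it by an entropy inequality, which also handles signed responses. Our logarithmic constant is, up to normalization, the metastability threshold of the mean-field ferromagnetic Potts model \cite{Cuff}. Runaway excitation is also familiar in point processes with exponential intensity \cite{GDT}.

\subsection{Contributions of Paper}

We call $\beta=\lambda\theta/\mu$ the \emph{load}. All results concern identical fluid queues and the linear announcements defined in Section \ref{sec:model}.

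\begin{itemize}
\item We prove a dichotomy for bounded time-varying ages (Theorem \ref{thm:main}). If an arrival never lowers a later announcement, the threshold for global convergence under all ages is exactly $\beta=N$. For every other fixed announcement it has order $\log N$, and we determine it up to $o(1)$.

\item For the velocity announcement, we show that the same collapse occurs at every constant delay (Theorem \ref{thm:velocity}). If $\beta\le\kappa_0N$ with $\kappa_0<1$ and $N$ is large, then global convergence is lost at
\[
\delta=\frac1\mu+\frac{2\log N+2\log\log N+O(1)}{\lambda\theta},
\]
whereas local stability is lost at $\delta=N/(\lambda\theta)$.

\item For fixed $\delta>1/\mu$, delay and load per queue, we show that a disturbance involving a fraction $O(N^{-1}\log N)$ of the customers can start permanent herding when $N$ is large (Proposition \ref{prop:trigger}).

\item For a known constant delay, we observe that higher derivatives always destabilize. With past readings in their place, we prove that the minimum number needed for linear stability has logarithmic order (Theorem \ref{thm:readings}). We also give an announcement with $O(\kappa^2)$ readings under which all solutions converge whenever $\beta\le\kappa N$, where $\kappa\ge1$ (Theorem \ref{thm:design}).
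\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:model} describes the model and two inequalities for the choice probabilities. Section \ref{sec:dichotomy} proves the dichotomy. Section \ref{sec:velocity} treats velocity information with a constant delay, and Section \ref{sec:known} treats announcements designed for a known delay. Two technical proofs are in the Appendix.

\section{The Queueing Model}\label{sec:model}

Let $N\ge3$ and $\lambda,\mu,\theta>0$. Write $S_i(x)=e^{x_i}/\sum_je^{x_j}$ for the logit choice function. The vector $q$ of queue lengths satisfies
\begin{equation}\label{model}
\dot q(t)=\lambda p(t)-\mu q(t),\qquad p(t)=S\big(-\theta\,m(t-\Delta(t))\big),\qquad t\ge0,
\end{equation}
where $m_i$ is the announcement for queue $i$. The \emph{age function} $\Delta(t)$ is Borel, bounded, and bounded away from zero. The model of \cite{NPRW} has a constant age and $m=q+\delta\dot q$.

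A \emph{linear announcement} is given by a finite signed measure $\nu$ on $[0,\infty)$ of total mass one:
\begin{equation}\label{announcement}
m(t)=\int\Big(q+\frac{\dot q}{\mu}\Big)(t-s)\,\nu(ds)=\frac\lambda\mu\int p(t-s)\,\nu(ds).
\end{equation}
We call $\nu$ the \emph{response}, since it records the effect of an arrival on later announcements. The mass condition says that a constant queue is reported correctly. Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and set
\[
a=\nu^+([0,\infty)),\qquad b=\nu^-([0,\infty))=a-1,\qquad B=\beta a,\qquad J=\beta b .
\]
The announcement is \emph{monotone} if $b=0$.

An initial history is a bounded Borel function $p:(-\infty,0)\to\mathbb R^N$, and we set
\begin{equation}\label{filter}
q(t)=\lambda\int_0^\infty e^{-\mu s}p(t-s)\,ds .
\end{equation}
Every bounded Lipschitz history for $q$ arises in this way. As in the existence theorem of \cite{NPRW}, velocities may have jumps. The method of steps gives a unique solution. The announcements are bounded, so for $t\ge0$ the vector $p(t)$ stays in a compact subset of the set $\mathcal P$ of strictly positive probability vectors.

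The equilibrium is $p=\bar p=(1/N,\dots,1/N)$ and $q_i=q^*=\lambda/(N\mu)$. We say that a solution \emph{converges} if $q_i(t)\to q^*$ for every $i$.

\paragraph{Examples.} By \eqref{filter}, the class \eqref{announcement} contains every announcement built from $n$ \emph{readings} of the queue and its velocity,
\begin{equation}\label{readings}
m(t)=\sum_{j=1}^n\big(\alpha_jq(t-t_j)+\delta_j\dot q(t-t_j)\big),\qquad t_j\ge0,\quad\sum_j\alpha_j=1,
\end{equation}
with real coefficients. It also contains moving averages and exponential smoothing. The velocity announcement $q+\delta\dot q$ with $\delta\ge0$ has an atom of mass $\delta\mu$ at zero and the density $(1-\delta\mu)\mu e^{-\mu s}$. It is monotone exactly when $\delta\mu\le1$.

\paragraph{Herding.} We measure the excess share of the first queue by
\[
d(t)=p_1(t)-\frac1{N-1}\sum_{j\ge2}p_j(t).
\]
For $p\in\mathcal P$ we have $p_1=1/N+d(1-1/N)\ge d$. A solution \emph{herds at level} $d_0>0$ if there is a periodic set $E$ of density $1/2$, with finitely many intervals in each period, such that for $t\ge0$
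\[
d(t)\ge d_0\quad(t\in E),\qquad d(t)\le0\quad(t\notin E).
\]
Integrating \eqref{model} over the intervals of $E$ shows that such a solution does not converge. Integrating over $[0,T]$ gives
\[
\liminf_{T\to\infty}\frac1T\int_0^Tq_1(t)\,dt\ge\frac{d_0}{2}\cdot\frac\lambda\mu ,
\]
while the total population tends to $\lambda/\mu$.

\subsection{Two Inequalities for the Choice Probabilities}

If $x_2=\dots=x_N$ and $z=x_1-x_2$, then the excess share in $S(x)$ is
\[
\sigma(z)=\frac{e^z-1}{e^z+N-1},\qquad\text{with inverse}\quad\sigma^{-1}(d)=\log\frac{1+(N-1)d}{1-d}.
\]
The constant that governs herding is
\begin{equation}\label{Lambda}
\Lambda_N=\min_{z>0}\frac z{\sigma(z)}=\min_{z>0}\Big(z+\frac{Nz}{e^z-1}\Big).
\end{equation}
The function being minimized is strictly convex, has slope $1-N/2<0$ at zero, and tends to infinity. It therefore has a unique minimizer $z_N$. Put $d_N=\sigma(z_N)=z_N/\Lambda_N$. After substituting $z=\log(N\log N)+s$ and subtracting $\log(N\log N)$, the function converges pointwise to $s+e^{-s}$. By convexity the minima and minimizers converge, so
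\begin{equation}\label{asymptotics}
\Lambda_N=\log N+\log\log N+1+o(1),\qquad d_N\to1 .
\end{equation}

We write $\tilde p=p-\bar p$ and use the Euclidean norm and inner product. For $p\in\mathcal P$, define the symmetrized relative entropy
\[
D(p)=\sum_i\tilde p_i\log(Np_i).
\]
Each summand is nonnegative and convex, and $D$ vanishes only at $\bar p$. Since the entries of $\tilde p$ sum to zero,
\begin{equation}\label{pairing}
p=S(x)\quad\Longrightarrow\quad D(p)=\ip{\tilde p}{x}.
\end{equation}
The next two lemmas show that $D$ controls negative correlations with constant $N$, and positive correlations with the much smaller constant $\Lambda_N$. This difference is the source of the dichotomy.

\begin{lemma}\label{lem:negative}
For $p,p'\in\mathcal P$,
\[
-2N\ip{\tilde p}{\tilde p'}\le D(p)+D(p'),
\]
with strict inequality unless $p=p'=\bar p$.
\end{lemma}

\begin{proof}
For $x>0$ write $(x-1)\log x=g(x)+h(x)$, where $g(x)=x-1-\log x$ and $h(x)=x\log x-x+1$. For $x,y>0$ we have
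\[
g(x)+g(y)+(x-1)(y-1)=g(xy)\ge0 .
\]
Next put $v=y-1$. Minimizing over $x$ gives
\[
h(x)+h(y)+(x-1)(y-1)\ge h(1+v)-(e^{-v}-1+v).
\]
The right side and its derivative vanish at $v=0$. Its second derivative $(1+v)^{-1}-e^{-v}$ is positive for $v\ne0$. Hence the left side is nonnegative, and it is positive if $y\neq1$ or, by symmetry, if $x\ne1$. Add the two inequalities, take $x=Np_i$ and $y=Np_i'$, and average over $i$.
\end{proof}

\begin{lemma}\label{lem:positive}
For $p\in\mathcal P$, we have $\Lambda_N|\tilde p|^2\le D(p)$.
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app:positive}.
\end{proof}

\section{Conditions for Global Stability and Herding}\label{sec:dichotomy}

We first give a way to construct herding. The arrivals to one queue will follow the sign pattern of the response, and each announcement will be read at an age that reproduces this pattern.

\begin{proposition}\label{prop:pattern}
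Suppose that $0<d_+<1$ and $0\le d_-<1/(N-1)$ satisfy
\begin{equation}\label{levels}
\sigma(Jd_++Bd_-)>d_+,\qquad \sigma(-Bd_+-Jd_-)<-d_- .
\end{equation}
Then there are a periodic age function and a history with values in $\mathcal P$ for which the solution herds at level $d_+$.
\end{proposition}

\begin{proof}
Let $\varepsilon>0$. Truncate a Hahn decomposition of $\nu$ and approximate it in the measure $|\nu|$. This gives $T>0$ and a partition of $[0,T)$ into finite unions of half-open intervals $A_-$ and $A_+$ such that
\[
\nu^-([0,\infty)\setminus A_-)+\nu^+([0,\infty)\setminus A_+)<\varepsilon .
\]
Let $E$ be the set of $t$ for which $-t$, reduced modulo $2T$, lies in $A_-\cup(T+A_+)$. Translation by $T$ exchanges $E$ and its complement. For $r\in[0,T)$ and an integer $j$, we have $jT-r\in E$ exactly when $j$ is even and $r\in A_-$, or $j$ is odd and $r\in A_+$.

For $t\in E$, let $t-\Delta(t)$ be the largest even multiple of $T$ that is at most $t-T$. For $t\notin E$, use the largest such odd multiple. This age function has period $2T$ and values in $[T,3T)$.

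Let $\mathbf e_1$ be the first unit vector. Take the history $p=\bar p+d(\mathbf e_1-\bar p)$, with $d=d_+$ on $E$ and $d=-d_-$ off $E$. Queues $2,\dots,N$ remain identical, so
\[
d(t)=\sigma\big(z(t-\Delta(t))\big),\qquad z(s)=-\beta\int d(s-r)\,\nu(dr).
\]
Suppose that $d\ge d_+$ on $E$ and $d\le-d_-$ off $E$ at all times up to and including $jT$. Since $|d|\le1$,
\begin{align*}
z(jT)&\ge Jd_++Bd_--2\beta\varepsilon&&\text{if $j$ is even},\\
z(jT)&\le-Bd_+-Jd_-+2\beta\varepsilon&&\text{if $j$ is odd}.
\end{align*}
If $\varepsilon$ was chosen small enough, \eqref{levels} shows that the same bounds on $d$ hold whenever the announcement from time $jT$ is read. Induction over intervals of length $T$ gives the bounds for all times.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{model} with any linear announcement \eqref{announcement}.
\begin{enumerate}
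\item[(i)] If $\beta\,(a/N+b/\Lambda_N)\le1$, then every solution converges, for every age function.
\item[(ii)] If $\beta b>\Lambda_N$, then for some periodic age function there is a solution that herds at level $d_N$.
\item[(iii)] If $\beta(a+b)<N$, then the equilibrium is locally asymptotically stable for every age function, with respect to uniformly small changes of the history. If $\beta(a+b)>N$, then for some periodic age function there is a solution that does not converge.
\item[(iv)] If $b=0$, then for every load and age function, all solutions satisfy
\[
\limsup_{t\to\infty}q_i(t)\le e^{\beta/N}q^*,\qquad 1\le i\le N .
\]
\end{enumerate}
Consequently, the threshold in $\beta$ for convergence under all histories and all age functions is
\[
N\quad\text{if }b=0,\qquad\qquad\frac{\log N+\log\log N+1+o(1)}{b}\quad\text{if }b>0,
\]
where $N\to\infty$ with $\nu$ fixed in the second case.
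\end{theorem}

\begin{proof}
(i) Let $\Omega$ be the closed convex hull of the limit points of $p(t)$ as $t\to\infty$. It is a compact subset of $\mathcal P$. By convexity, $D\le D^*:=\limsup_tD(p(t))$ on $\Omega$. We can write
\[
p(t)=S\big(-Bp^+(t)+Jp^-(t)\big),
\]
where $p^+(t)$ and $p^-(t)$ are the averages of $p(t-\Delta(t)-s)$ with respect to $\nu^+/a$ and $\nu^-/b$. If $b=0$, the second term is omitted. By dominated convergence, the distances from $p^\pm(t)$ to $\Omega$ tend to zero.

Passing to a subsequence of times, we obtain $p,p^+,p^-\in\Omega$ with $D(p)=D^*$ and $p=S(-Bp^++Jp^-)$. Suppose that $D^*>0$. Then \eqref{pairing}, the Cauchy--Schwarz inequality, and Lemmas \ref{lem:negative} and \ref{lem:positive} give
\[
D^*=-B\ip{\tilde p}{\tilde p^+}+J\ip{\tilde p}{\tilde p^-}
<\Big(\frac BN+\frac J{\Lambda_N}\Big)D^*\le D^* .
\]
This is a contradiction. Thus $p(t)\to\bar p$, and the solution converges by \eqref{filter}.

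(ii) Apply Proposition \ref{prop:pattern} with $d_+=d_N$ and $d_-=0$. The conditions hold because $\sigma(Jd_N)>\sigma(z_N)=d_N$ and $\sigma(-Bd_N)<0$.

(iii) The derivative of $S$ at zero has operator norm $1/N$. Suppose $B+J<N$, and fix $\vartheta$ with $(B+J)/N<\vartheta<1$. For all small $\eta$, the bound $|\tilde p|\le\eta$ on the past implies $|\tilde p(t)|\le\vartheta\eta$. Small histories therefore remain small. Since $\nu$ is finite, the same estimate gives $\limsup|\tilde p|\le\vartheta\limsup|\tilde p|$, so these solutions converge. If $B+J>N$, then \eqref{levels} holds for small $d_+=d_->0$, because $\sigma'(0)=1/N$.

(iv) As in (i), every limit point of $p(t)$ has the form $S(-\beta p^+)$ with $p^+\in\mathcal P$. Each numerator in this expression is at most one. By Jensen's inequality the denominator is at least $Ne^{-\beta/N}$. Now use \eqref{filter}.

For $b=0$, the threshold follows from (i) and (iii). For $b>0$, it follows from (i), (ii) and \eqref{asymptotics}, since
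\[
\Big(\frac aN+\frac b{\Lambda_N}\Big)^{-1}=\frac{\Lambda_N}b-O\Big(\frac{\log^2N}{N}\Big). \qedhere
\]
\end{proof}

To summarize, let the system grow with a fixed load $\beta/N$ per queue. Under a monotone announcement, each queue eventually holds a fraction $O(1/N)$ of the customers, even if the queues oscillate. Under any other fixed announcement, there are ages and histories for which one queue holds at least a fraction $1/2-o(1)$ on average. This is so however small the load per queue is.

\section{Impact of Velocity Information at a Constant Delay}\label{sec:velocity}

The construction above uses a varying age. We now show that the velocity announcement produces herding without this freedom. Throughout this section, $\Delta>0$ is constant and $m=q+\delta\dot q$, as in \cite{NPRW}.

When $\delta\mu>1$, we have
\[
B=\lambda\theta\delta,\qquad J=\lambda\theta(\delta-1/\mu)=B-\beta .
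\]
In terms of $r=\mu q/\lambda$, the model becomes
\begin{equation}\label{velocity}
\dot r=\mu(p-r),\qquad p(t+\Delta)=S\big(Jr(t)-Bp(t)\big).
\end{equation}
The term $Jr$ has a simple meaning. A long queue with no arrivals drains so quickly that its announcement is lower than that of an empty queue. We define $w$ from $r$ as we defined $d$ from $p$, so that $\dot w=\mu(d-w)$. We also put $\epsilon_N=1/(N-1)$.

\begin{proposition}\label{prop:herd}
Suppose that $\delta\mu>1$ and that some $d_0\in(1/2,1)$ satisfies
\begin{equation}\label{herdcondition}
\frac J2\,(d_0-\epsilon_N)>\sigma^{-1}(d_0).
\end{equation}
Then for every $\Delta>0$ there is a history with values in $\mathcal P$ whose solution herds at level $d_0$. If also $B+J<N-1$, then every history sufficiently close to it in the uniform norm herds at level $d_0$.
\end{proposition}

\begin{proof}
Let $h=\Delta/(2n+1)$ and $\gamma=e^{-\mu h}$. Since $B>J$ and $d_0>1/2$, we can choose the integer $n$ so large that
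\begin{equation}\label{margins}
J\,\frac{\gamma d_0-\epsilon_N}{1+\gamma}>\sigma^{-1}(d_0),\qquad \frac J{1+\gamma}-Bd_0<0 .
\end{equation}
Put $E=\bigcup_{j\in\mathbb Z}[2jh,(2j+1)h)$. Translation by $\Delta$ exchanges $E$ and its complement. We show that the conditions
\begin{equation}\label{invariant}
d\in[d_0,1]\text{ on }E,\qquad d\in[-\epsilon_N,0]\text{ off }E,\qquad |p_j-p_l|\le\xi\quad(j,l\ge2)
\end{equation}
are preserved. Here $\xi=0$ in general, and $\xi$ is small and positive when $B+J<N-1$.

Suppose that \eqref{invariant} holds up to and including time $t$. In the average $w(t)=\int_0^\infty\mu e^{-\mu s}d(t-s)\,ds$, the times in $E$ have total weight between $\gamma/(1+\gamma)$ and $1/(1+\gamma)$. Hence
\[
\frac{\gamma d_0-\epsilon_N}{1+\gamma}\le w(t)\le\frac1{1+\gamma}.
\]
The coordinates $2,\dots,N$ of $Jr(t)-Bp(t)$ differ from each other by at most $\eta=(B+J)\xi$. With $z=Jw(t)-Bd(t)$, it follows that
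\[
\sigma(z-\eta)\le d(t+\Delta)\le\sigma(z+\eta).
\]
For small $\eta$, \eqref{margins} now gives $d(t+\Delta)\ge d_0$ if $t\notin E$, and $d(t+\Delta)\le0$ if $t\in E$. The bounds $-\epsilon_N\le d\le1$ hold throughout $\mathcal P$. Finally, $p_j(t+\Delta)\le e^\eta/(N-1)$ for $j\ge2$, so
\[
|p_j(t+\Delta)-p_l(t+\Delta)|\le\frac{\eta e^\eta}{N-1}\le\xi
\]
for our choice of $\xi$. The method of steps therefore preserves \eqref{invariant}.

Take the history $\bar p+d(\mathbf e_1-\bar p)$ with $d=(1+d_0)/2$ on $E$ and $d=-\epsilon_N/2$ off $E$. It satisfies \eqref{invariant}. If $\xi>0$, so does every sufficiently close history.
\end{proof}

The example in the Introduction has $J=14$, $B=28$ and $B+J<49$. Condition \eqref{herdcondition} holds with $d_0=0.85$, since its left side exceeds $5.8$ and its right side is below $5.7$.

The next theorem shows that the construction is sharp up to an additive constant in $J$.

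\begin{theorem}\label{thm:velocity}
For each $\kappa_0\in(0,1)$ there is an $N_0$ such that the following holds whenever $N\ge N_0$, $\lambda\theta\le\kappa_0N\mu$, $\delta\ge0$ and $\Delta>0$.
\begin{enumerate}
\item[(i)] If $\lambda\theta(\delta-1/\mu)\le2\Lambda_N-5$, then every solution converges.
\item[(ii)] If $\lambda\theta(\delta-1/\mu)\ge2\Lambda_N+1$, then some solution herds at level $d_N=1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), take $d_0=d_N$ in Proposition \ref{prop:herd}. By \eqref{asymptotics}, for large $N$ we have $d_N>1/2$ and $(\Lambda_N+\frac12)(d_N-\epsilon_N)>\Lambda_Nd_N=\sigma^{-1}(d_N)$.

For (i), the case $\delta\mu\le1$ follows from Theorem \ref{thm:main}(i). We may thus assume $0<J\le2\Lambda_N-5$.

\paragraph{Step 1: an energy inequality.} For $t\ge0$ write $p=p(t)$, $p'=p(t+\Delta)$ and $\tilde r=r(t)-\bar p$. By \eqref{pairing} and \eqref{velocity},
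\[
D(p')=J\ip{\tilde p'}{\tilde r}-B\ip{\tilde p'}{\tilde p}.
\]
For almost every $t$ we also have
\[
\ip{\tilde p+\tilde p'}{\tilde r}\le|\tilde r|^2+\frac14|\tilde p+\tilde p'|^2,\qquad
\ip{\tilde p}{\tilde r}=|\tilde r|^2+\frac1{2\mu}\frac d{dt}|\tilde r|^2 .
\]
Combining these gives
\[
D(p')+\frac J{2\mu}\frac d{dt}|\tilde r|^2\le\frac J4\big(|\tilde p|^2+|\tilde p'|^2\big)-\Big(\beta+\frac J2\Big)\ip{\tilde p}{\tilde p'} .
\]
Since $-N\ip{\tilde p}{\tilde p'}=1-N\ip p{p'}\le1$, Lemma \ref{lem:negative} implies
\[
-2N\ip{\tilde p}{\tilde p'}\le\min\{D(p),2\}+\min\{D(p'),2\}.
\]
Set $c=(\beta+J/2)/N$, so that $c\le\kappa_0+\Lambda_N/N<1$ for large $N$. We obtain
\begin{equation}\label{energy}
D(p')+\frac J{2\mu}\frac d{dt}|\tilde r|^2\le\frac{W(p)+W(p')}2,\qquad
W(p)=\frac J2|\tilde p|^2+c\min\{D(p),2\}.
\end{equation}

\paragraph{Step 2: comparison of $W$ and $D$.} We claim that for large $N$ there is $\vartheta<1$ with $W\le\vartheta D$ on $\mathcal P$. Let $p\ne\bar p$ and $v=\max_i\tilde p_i>0$. The function $x/\log(1+Nx)$, extended continuously at zero, is increasing on $(-1/N,\infty)$. Therefore
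\begin{equation}\label{maxcoordinate}
|\tilde p|^2\le\frac v{\log(1+Nv)}D(p),\qquad D(p)\ge v\log(1+Nv).
\end{equation}
Put $v_0=(\log N)^{-1/2}$. We use Lemma \ref{lem:positive} for the first term of $W$ when $v\ge0.9$, and \eqref{maxcoordinate} for the other estimates. This gives
\[
\frac{W(p)}{D(p)}\le
\begin{cases}
1-\dfrac5{2\Lambda_N}+\dfrac2{0.9\log(0.9N)},&v\ge0.9,\\[3mm]
\dfrac{0.9\Lambda_N}{\log(0.9N)}+\dfrac2{v_0\log(Nv_0)},&v_0\le v\le0.9,\\[3mm]
\dfrac{\Lambda_Nv_0}{\log(Nv_0)}+\kappa_0+\dfrac{\Lambda_N}N,&v\le v_0 .
\end{cases}
\]
The first bound is less than one for large $N$, because $\Lambda_N\sim\log N$ and $5/2>2/0.9$. The second tends to $0.9$, and the third tends to $\kappa_0$. This proves the claim, with $N_0$ depending only on $\kappa_0$.

\paragraph{Step 3: convergence.} The functions $r(t)$ and $D(p(t))$ are bounded for $t\ge0$. Integrating \eqref{energy} shows that $(1-\vartheta)\int_0^TD(p(t))\,dt$ is bounded in $T$. By Lemma \ref{lem:positive}, $\tilde p\in L^2(0,\infty)$. Its convolution with the exponential kernel in \eqref{filter} therefore tends to zero.
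\end{proof}

\subsection{A Small Disturbance Can Start the Herding}

The history in Proposition \ref{prop:herd} already oscillates. In a large system, herding can also begin with a single queue that is draining a small excess of customers.

\begin{proposition}\label{prop:trigger}
Fix $\mu,\theta,\Delta,\kappa>0$ and $\delta>1/\mu$, and let $\lambda=\kappa N\mu/\theta$. On $[-\Delta,0]$ take
\[
q_1(t)=q^*+Qe^{-\mu t},\qquad q_j(t)=q^*\quad(j\ge2),\qquad Q=\frac{2\log N}{\theta(\delta\mu-1)} .
\]
For all sufficiently large $N$, the solution herds at level $1-1/N$.
\end{proposition}

\begin{proof}
Put $d_0=1-1/N$ and $\gamma=e^{-\mu\Delta}$, and note that $\sigma(2\log N)\ge d_0$. Since $J=\kappa(\delta\mu-1)N$ and $J/B=1-1/(\delta\mu)$, for large $N$ we have
\begin{equation}\label{triggerbounds}
J\le Bd_0,\qquad J\big(\gamma(1-\gamma)d_0-\epsilon_N\big)\ge2\log N .
\end{equation}
Queues $2,\dots,N$ remain identical, so $d(t+\Delta)=\sigma(z(t))$ with $z=Jw-Bd$. On $[-\Delta,0)$ we have $z(t)=2e^{-\mu t}\log N$, and hence $d\ge d_0$ on $[0,\Delta)$. Also $w(0)=2\log N/J\in[0,1]$, so $w\le1$ for all $t\ge0$.

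Suppose that $w(2j\Delta)\ge0$ and $d\ge d_0$ on $[2j\Delta,(2j+1)\Delta)$. On this interval $z\le J-Bd_0\le0$, so $-\epsilon_N\le d\le0$ on the next one. The equation $\dot w=\mu(d-w)$ then gives
\[
w\ge\gamma(1-\gamma)d_0-\epsilon_N>0\qquad\text{on }[(2j+1)\Delta,(2j+2)\Delta].
\]
By \eqref{triggerbounds}, $z\ge2\log N$ on $[(2j+1)\Delta,(2j+2)\Delta)$. Thus the hypothesis holds for $j+1$.
\end{proof}

The disturbance $Q$ is a fraction $O(N^{-1}\log N)$ of the population. The result includes parameters with $\kappa\delta\mu<1$, for which the equilibrium is locally stable at every constant delay by \cite{NPRW}.

\section{Achieving Stability for a Known Delay}\label{sec:known}

By Theorem \ref{thm:main}(iii), no linear announcement tolerates all ages when $\beta>N$. We now suppose that the delay $\Delta$ is constant and known, and ask how much information is needed. Put $k=\lambda\theta/N$.

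The question in \cite{NPRW} concerns the announcement $q+\sum_{j=1}^K\delta_jq^{(j)}$. The linearized difference of two queues then has the characteristic equation
\begin{equation}\label{advanced}
R+\mu+k\Big(1+\sum_{j=1}^K\delta_jR^j\Big)e^{-R\Delta}=0 .
\end{equation}
For $K\ge2$ this equation is of advanced type, and the following consequence is classical \cite{BC}.

\begin{proposition}
If $K\ge2$ and $\delta_K\ne0$, then for every $\Delta>0$ equation \eqref{advanced} has roots with arbitrarily large real part.
\end{proposition}

\begin{proof}
Write the equation as $e^{R\Delta}=-k\delta_KR^{K-1}(1+O(1/R))$. For large integers $l$, put
\[
R_l=\frac{2\pi il+\log\big(-k\delta_K(2\pi il/\Delta)^{K-1}\big)}\Delta ,
\]
using the principal logarithm. Substitute $R=R_l+\zeta$ and divide by $e^{R_l\Delta}$. As $l\to\infty$, the equation converges locally uniformly to $e^{\zeta\Delta}=1$. Hurwitz's theorem gives roots $R_l+o(1)$, and $\re R_l\to\infty$.
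\end{proof}

\subsection{The Minimum Number of Readings}

The question remains meaningful if derivatives are replaced by finite differences. More generally, we allow any $n$ readings \eqref{readings}, with arbitrary times and coefficients. The characteristic function is
\begin{equation}\label{Phi}
\Phi(R)=R+\mu+k\sum_{j=1}^n(\alpha_j+\delta_jR)e^{-R(\Delta+t_j)} .
\end{equation}
Let $n^*$ be the least $n$ for which some such announcement is linearly stable, meaning that $\sup\{\re R:\Phi(R)=0\}<0$.

\begin{theorem}\label{thm:readings}
There is an absolute constant $c>0$ such that, whenever $k\Delta>1$,
\[
c\log X\le n^*\le2+\log_2X,\qquad X=\frac{(k+\mu)\Delta}{1+\mu\Delta}.
\]
\end{theorem}

\begin{proof}
The lower bound is proved in Appendix \ref{app:readings}. For the upper bound, note that $X>1$, and let $n=2+\lfloor\log_2X\rfloor$. Choose $\rho\in(0,1)$ with $(1+\rho)^{n-1}=X$, and set
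\[
\Phi(R)=\big(R+\mu+\Delta^{-1}e^{-R\Delta}\big)\big(1+\rho e^{-R\Delta}\big)^{n-1}.
\]
This has the form \eqref{Phi} with $t_j=(j-1)\Delta$. Since $\Phi(0)=k+\mu$, we have $\sum_j\alpha_j=1$.

The roots of the second factor have real part $\Delta^{-1}\log\rho<0$. A root of the first factor with $\re R\ge0$ would satisfy $|\im R|\Delta\le1$. Then $\re e^{-R\Delta}>0$, so that factor would have positive real part, which is impossible. The first factor has only finitely many roots in any right half-plane, so its roots are bounded away from the imaginary axis.
\end{proof}

\subsection{Global Stability with Finitely Many Readings}

Theorem \ref{thm:readings} concerns linear stability only. With more readings, we can rule out all persistent oscillations. The design below follows the idea of the Smith predictor \cite{Smith}: each reading of the inflow is offset against the earlier announcement that caused it.

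\begin{theorem}\label{thm:design}
Let $\kappa\ge1$ and $\rho=2\kappa/(1+2\kappa)$, and let $n\ge(1+2\kappa)(\kappa+\log(4\kappa))$ be an integer. For a known constant delay $\Delta>0$, announce
\[
m(t)=\frac{1-\rho}{1-\rho^n}\sum_{j=0}^{n-1}\rho^j\Big(q+\frac{\dot q}\mu\Big)(t-j\Delta).
\]
Then every solution converges, for every $N$ and every load $\beta\le\kappa N$.
\end{theorem}

\begin{proof}
Put $y_i(t)=-\theta(m_i(t)-q^*)$ and $u_i(t)=Np_i(t+\Delta)-1$. Define the convex function
\[
\Psi(y)=\log\Big(\frac1N\sum_ie^{y_i}\Big),\qquad\text{so that}\quad1+u_i=e^{y_i-\Psi(y)} .
\]
For $t\ge n\Delta$, the vector $\mu m(t)/\lambda$ lies in $\mathcal P$. Hence $\sum_iy_i=0$ and $y_i\le\kappa$. It follows that $0\le\Psi(y)\le\kappa$ and $1+u_i\le e^\kappa$. Since also $\sum_iu_i=0$,
\begin{equation}\label{Psilower}
\Psi(y)=\frac1N\sum_i\big(u_i-\log(1+u_i)\big)\ge\frac{|u|^2}{2Ne^\kappa}.
\end{equation}

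Our choice of $n$ gives $\rho^n\le e^{-\kappa}/(4\kappa)$. Therefore
\[
c:=\frac\beta N\cdot\frac{1-\rho}{1-\rho^n}\le\rho,\qquad
\varepsilon:=\frac{c\rho^n}{1-\rho}\le\frac{e^{-\kappa}}2 .
\]
The geometric weights give the recursion
\begin{equation}\label{recursion}
y(t)=(\rho-c)\,y(t-\Delta)+c\,(y-u)(t-\Delta)+(1-\rho)\,\varepsilon u(t-(n+1)\Delta),
\end{equation}
in which the weights $\rho-c$, $c$ and $1-\rho$ are nonnegative and sum to one. Because $(1+u_i)e^{-u_i}\le1$,
\[
\Psi(y-u)=\Psi(y)+\log\Big(\frac1N\sum_i(1+u_i)e^{-u_i}\Big)\le\Psi(y).
\]
Because $|\varepsilon u_i|\le1/2$ and $e^x\le1+x+x^2$ for $|x|\le1$, \eqref{Psilower} gives
\[
\Psi(\varepsilon u)\le\frac{\varepsilon^2|u|^2}N\le\frac12\Psi(y).
\]
Apply $\Psi$ to \eqref{recursion} and use convexity. The finite number $L=\limsup_t\Psi(y(t))$ satisfies $L\le\rho L+\frac12(1-\rho)L$, so $L=0$. By \eqref{Psilower}, $p(t)\to\bar p$, and the solution converges.
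\end{proof}

\section{Conclusion}

For a large system of identical logit queues with uncertain information ages, the decisive property of a linear announcement is the sign of its response. If an arrival never makes its queue look shorter, the queues balance up to load $N$. At higher loads, their long-run length relative to equilibrium is still bounded in terms of the load per queue. If the response has any negative part, herding becomes possible at a load of order $\log N$.

For the velocity announcement, this adds a design rule to the local condition $\delta<N/(\lambda\theta)$ of \cite{NPRW}. A weight that is meant to remain safe as the system grows at a fixed load per queue must also satisfy $\delta\le1/\mu$. This is so at every constant delay.

We leave three questions unanswered. First, we have not shown that every non-monotone announcement produces herding at some \emph{constant} delay. Second, we have not determined the least number of readings needed for global convergence, for which Theorem \ref{thm:design} is only an upper bound. Third, our results do not decide whether the velocity announcement is globally stable up to the Hopf delay for every $N$ when $\lambda\theta>N\mu$.

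\section{Appendix}

\subsection{The Entropy Bound with Constant $\Lambda_N$}\label{app:positive}

\begin{proof}[Proof of Lemma \ref{lem:positive}]
Let $f(x)=(x-1/N)\log(Nx)-\Lambda_N(x-1/N)^2$. We must show that $\sum_if(p_i)\ge0$ on $\mathcal P$. This sum tends to infinity at the boundary, so it has a minimizer $p\in\mathcal P$. At the minimizer, all the numbers $f'(p_i)$ are equal, and $f''(p_i)+f''(p_j)\ge0$ for $i\ne j$.

The function
\[
f''(x)=\frac1x+\frac1{Nx^2}-2\Lambda_N
\]
is strictly decreasing and has one positive zero $x_0$. Hence at most one coordinate of $p$ exceeds $x_0$. Since $f'$ is strictly increasing on $(0,x_0]$, all coordinates that are at most $x_0$ are equal. After relabeling, $p=\bar p+d(\mathbf e_1-\bar p)$ with $0\le d<1$. For this vector,
\[
\sum_if(p_i)=\Big(1-\frac1N\Big)\,d\,\big(\sigma^{-1}(d)-\Lambda_Nd\big)\ge0
\]
by \eqref{Lambda}.
\end{proof}

\subsection{The Lower Bound on the Number of Readings}\label{app:readings}

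We combine a weighted form of Bode's sensitivity integral with the Tur\'an--Nazarov inequality \cite{Nazarov}. The latter states that there is an absolute constant $C_0\ge1$ with the following property. If $f(\omega)=\sum_{j=1}^Mc_je^{i\tau_j\omega}$ with complex $c_j$ and real $\tau_j$, $I$ is a bounded interval, and $A\subset I$ has positive measure, then
\begin{equation}\label{TN}
\sup_I|f|\le\Big(\frac{C_0|I|}{|A|}\Big)^{M-1}\sup_A|f| .
\end{equation}
Below, $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on all parameters.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:readings}]
Suppose that $\Phi$ in \eqref{Phi} has no zeros with $\re R>0$. In that half-plane, $F(R)=\Phi(R)/(R+\mu)$ is bounded, has no zeros, and equals $1+O(e^{-\Delta\re R})$. It therefore has an analytic logarithm that is $O(e^{-\Delta\re R})$ for large $\re R$. Fix $s>0$. Since $\re\log F$ is bounded above, the Herglotz representation gives $\log F(R)=O(1+|R|^2)$ on $\re R\ge s$.

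Let $\varphi$ be the probability density on $\mathbb R$ proportional to $(\sin(\Delta\omega/8)/\omega)^4$. It extends to an entire function, with $\varphi(\omega-iy)=O(e^{\Delta y/2}/(1+\omega^4))$ for $y\ge0$. Shifting the contour gives
\[
\int\log F(s+i\omega)\,\varphi(\omega)\,d\omega=\int\log F(s+y+i\omega)\,\varphi(\omega-iy)\,d\omega .
\]
The right side tends to zero as $y\to\infty$, so the left side is zero. Put $f(\omega)=\Phi(s+i\omega)$. Taking real parts and using Jensen's inequality, we obtain
\begin{equation}\label{Bode}
\int\log|f(\omega)|\,\varphi(\omega)\,d\omega=\int\log|\mu+s+i\omega|\,\varphi(\omega)\,d\omega\le\log\Big(\mu+s+\frac C\Delta\Big).
\end{equation}

The function $f$ has at most $n+1$ real frequencies, each with a coefficient that is affine in $\omega$. Replacing $i\omega$ in these coefficients by $(e^{i\varepsilon\omega}-1)/\varepsilon$ and letting $\varepsilon\to0$ shows that $f$ satisfies \eqref{TN} with $M=2n+2$. For every bounded interval $I$ containing zero and every $v>0$, it follows that
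\[
\big|\{\omega\in I:|f(\omega)|\le|f(0)|e^{-(2n+1)v}\}\big|\le C_0e^{-v}|I| .
\]
Integrating in $v$, we find that the average of $\log^+(|f(0)|/|f|)$ over $I$ is at most $Cn$. For $I_j=[-2^j/\Delta,2^j/\Delta]$ we have $\varphi\le C\Delta\sum_{j\ge0}2^{-4j}\mathbf 1_{I_j}$. Summing over $j$ gives
\[
\log|f(0)|\le Cn+\int\log|f(\omega)|\,\varphi(\omega)\,d\omega .
\]
Combine this with \eqref{Bode} and let $s\to0$. Since $\Phi(0)=k+\mu$, we conclude that
\[
\log\frac{k+\mu}{\mu+C/\Delta}\le Cn .
\]
As $n\ge1$, this gives $\log X\le Cn$ with a larger absolute constant.
\end{proof}

\end{document}
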